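# A Short Proof of the Unifying Local Convergence Theorem for Newton's Method in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a $C^1$ vector field on a complete finite-dimensional Riemannian manifold. Suppose that its covariant derivative is invertible at a point and obeys a radial Lipschitz condition around it, and that the associated scalar majorant has a single zero in the relevant interval. A theorem of Alvarez, Bolte and Munier then gives existence and local uniqueness of a singularity, convergence of Newton's method, and explicit error bounds. We give a short, self-contained proof of the whole theorem, including the critical case of a double zero. One differential inequality along geodesics yields both convergence and uniqueness. In particular, uniqueness needs neither a second Newton sequence nor a separate treatment of boundary points.

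**Key-words:** Newton's method, Riemannian manifold, majorant function, uniqueness of a singularity

## 1 Introduction

This paper concerns Newton's method for finding a singularity, that is, a zero, of a $C^1$ vector field $X$ on a connected, complete, finite-dimensional Riemannian manifold $M$. One would like to decide from data near the starting point that a singularity exists, that it is the only one in a given ball, and that the iterates approach it at a known rate.

In linear spaces the classical answers are due to Kantorovich [8], Smale [11], and Nesterov and Nemirovskii [10]. Ferreira and Svaiter [4] carried the first of these to manifolds. Using the radial majorants of Zabrejko and Nguen [13], Alvarez, Bolte and Munier then proved one theorem [1, Theorem 3.1] from which they derived versions of all three. Li and Wang [9] developed a related theory for sections. Bittencourt and Ferreira [2] obtained a robust version, with an economical treatment of convergence. Their uniqueness statement is for an open ball, and their rate estimates differ from the explicit ones of [1].

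The delicate assertion of [1] is uniqueness in a closed ball. In a linear space, the distance from a zero to the next iterate is the norm of a difference $v-w$ of two vectors, and Taylor's formula controls it. On a manifold the distance between $\exp_p v$ and $\exp_p w$ can exceed $|v-w|$, and no curvature bound is assumed. The argument of [4], extended in [1], gets around this in four stages:

- the majorant inequalities survive damped Newton steps;
- a certain extremal configuration survives full Newton steps;
- a second Newton sequence is started from an intermediate point and followed to its limit;
- two inductions handle singularities in the interior and on the boundary of the ball.

Our aim is to prove all of [1, Theorem 3.1], with no additional hypothesis, by a more direct route. The proof has two ingredients.

The first is to parametrize geodesics by the variable of the majorant function $\phi$. Along a geodesic defined on $[a,b]$ we linearize both $X$ and $\phi$ at a moving time $t$, and evaluate the linearizations at the fixed time $b$. One differentiation shows that the first varies no faster than the second. Read from $a$, this inequality controls a Newton step. Read from $b$, it locates a singularity. It is the only Taylor-type estimate on $X$ that we need.

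The second is to control the Newton vector itself, and not just its length, at the intermediate points of a step. This lets us compare the direction of the current step with the direction of a singularity, and the four stages above reduce to adding two inequalities. The use of intermediate points, of continuity, and of the equality case of the triangle inequality comes from [4] and [1]. Our contribution is the direct comparison, which removes the restarted sequence and the case distinction. We also obtain the explicit rates from a one-step scalar bound, without the auxiliary sequence of [1, Lemma 4.6]. Further credits are given in Remarks 4.1 and 4.2.

Notation is fixed in §2. The theorem is stated in §3 and proved in §4. Kantorovich's theorem and two degenerate situations are discussed in §5.

## 2 Notation and basic facts of Riemannian geometry

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$ and closed balls $\overline B(p,r)$. We write $|\cdot|$ for norms of tangent vectors and $\|\cdot\|$ for operator norms. The geometric facts below can be found in [3].

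**Covariant derivatives and parallel transport.** For a $C^1$ vector field $X$, the endomorphism $X'(p)$ of $T_pM$ is $v\mapsto\nabla_vX$, where $\nabla$ is the Levi-Civita connection. Given a piecewise smooth curve $c:[0,T]\to M$, let $P_t:T_{c(t)}M\to T_{c(0)}M$ denote parallel transport backwards along $c$. It is an isometry, and on each smooth piece

$$\frac{d}{dt}\,P_tX(c(t))=P_tX'(c(t))\,\dot c(t).\tag{1}$$

**Geodesics.** A geodesic has parallel velocity, hence constant speed, which may be zero. Its sufficiently short initial segments are minimizing. By the Hopf–Rinow theorem, $\exp_p$ is defined on all of $T_pM$, and any two points are joined by a minimizing geodesic.

We also use the fact that a Lipschitz map from an interval to a finite-dimensional space is differentiable almost everywhere and is the integral of its derivative.

## 3 Riemannian Newton's method and the convergence theorem

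Let $X$ be a $C^1$ vector field on $M$. Wherever $X'(p)$ is invertible, define the Newton vector $N(p)=-X'(p)^{-1}X(p)$. Fix $p_0\in M$ such that

$$X'(p_0)\ \text{is invertible},\tag{2}$$

and consider the iteration

$$p_{k+1}=\exp_{p_k}N(p_k).\tag{$\mathcal N$}$$

**Definition 3.1** ([1]). *A curve $c:[0,T]\to M$ belongs to $\mathcal G_2(p_0,r)$ if it starts at $p_0$, has length at most $r$, and, for some $\tau\in(0,T]$, is a minimizing geodesic on $[0,\tau]$ and a geodesic on $[\tau,T]$.*

Let $R>0$ and let $\ell:[0,R]\to[0,\infty)$ be nondecreasing. We assume that, for every $r\in[0,R]$ and every $c:[0,T]\to M$ in $\mathcal G_2(p_0,r)$,

$$\big\|X'(p_0)^{-1}\big[P_tX'(c(t))P_t^{-1}-P_sX'(c(s))P_s^{-1}\big]\big\|\le\ell(r)\int_s^t|\dot c|,\qquad 0\le s\le t\le T.\tag{3}$$

With $\beta=|N(p_0)|$, the majorant function is

$$\phi(r)=\beta-r+\int_0^r(r-s)\ell(s)\,ds,\qquad r\in[0,R].\tag{4}$$

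Its derivative $\phi'(r)=-1+\int_0^r\ell$ is nondecreasing and convex. The last hypothesis is that

$$\phi\ \text{has exactly one zero } r^* \text{ in } [0,R],\quad\text{and}\quad\phi(R)\le0.\tag{5}$$

As in [1], we adopt the conventions $\beta>0$ and $\ell>0$ on $(0,R]$; the excluded cases are treated in §5.2. Wherever $\phi'(r)<0$, put $n(r)=-\phi(r)/\phi'(r)$. The scalar Newton sequence is

$$r_0=0,\qquad r_{k+1}=r_k+n(r_k).\tag{6}$$

Lemma 4.1 shows that it is well defined and increases strictly to $r^*$. Finally, set

$$L=\ell(r^*),\qquad m=-\phi'(r^*),\qquad h=2m/L.\tag{7}$$

**Theorem 3.1** (Alvarez–Bolte–Munier). *Assume (2), (3) and (5), with the conventions above.*

*(i) $X$ has exactly one singularity $p^*$ in $\overline B(p_0,R)$, and $d(p_0,p^*)\le r^*$. If $\phi'(r^*)<0$, then $X'(p^*)$ is invertible.*

*(ii) Every $X'(p_k)$ is invertible, so that $(\mathcal N)$ defines an infinite sequence.*

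*(iii) For all $k\ge0$ one has $d(p_0,p_k)\le r_k$ and*

$$d(p_k,p_{k+1})\le|N(p_k)|\le r_{k+1}-r_k.\tag{8}$$

*The sequence $\{p_k\}$ converges to $p^*$, with*

$$d(p_k,p^*)\le r^*-r_k.\tag{9}$$

*(iv) For all $k\ge0$,*

$$\frac{|N(p_{k+1})|}{r_{k+2}-r_{k+1}}\le\left(\frac{|N(p_k)|}{r_{k+1}-r_k}\right)^2,\tag{10}$$

*and for all $k\ge k_0\ge0$,*

$$d(p_k,p^*)\le(r^*-r_k)\left(\frac{|N(p_{k_0})|}{r_{k_0+1}-r_{k_0}}\right)^{2^{k-k_0}}.\tag{11}$$

*(v) The numbers*

$$\lambda=\frac{(r^*L)^2+2r^*Lm}{2(r^*L+m)^2},\qquad q=\frac{1-\sqrt{1-2\lambda}}{1+\sqrt{1-2\lambda}}\tag{12}$$

*lie in $(0,\frac12]$ and $(0,1]$ respectively. If $q=1$, then $r_k\ge r^*(1-2^{-k})$ for all $k$. If $q<1$, that is, if $\lambda<\frac12$, then for all $k$*

$$r_k\ge r^*\,\frac{1-q^{2^k-1}}{1-q^{2^k}},\qquad\text{equivalently}\qquad r^*-r_k\le r^*\,\frac{1-q}{1-q^{2^k}}\,q^{2^k-1}.\tag{13}$$

**Remark 3.1.** In [1] the function $\ell$ is continuous, so that $L=\phi''(r^*)$. The proof below does not use this continuity. It also evaluates $X$ and $X'$ only on $\overline B(p_0,R)$, so it covers vector fields defined on a neighborhood of that ball, as in [1, Remark 3.5].

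## 4 Proof of Theorem 3.1

We treat in turn existence and convergence, uniqueness, and the estimates.

### 4.1 Existence and convergence

#### 4.1.1 Preliminary results

The first lemma involves only $\phi$.

**Lemma 4.1.** *One has $\phi>0$ and $\phi'<0$ on $[0,r^*)$, $\phi<0$ on $(r^*,R]$, and $m\ge0$. The sequence (6) is well defined, and $e_k=r^*-r_k$ satisfies*

$$0<e_{k+1}\le\frac{e_k^2}{2e_k+h}\le\frac{e_k}2.\tag{14}$$

*Proof.* The signs of $\phi$ follow from $\phi(0)>0$ and (5), and they force $m\ge0$. Let $r\in[0,r^*)$, $e=r^*-r$ and $D=\int_r^{r^*}\ell$. Then $0<D\le Le$ and $-\phi'(r)=m+D>0$. Since $\phi(r^*)=0$,

$$(m+D)\,(e-n(r))=\int_r^{r^*}[\phi'(t)-\phi'(r)]\,dt.$$

The integrand is continuous and convex, and rises from $0$ to $D$. The integral therefore lies in $(0,eD/2]$, and

$$0<e-n(r)\le\frac e2\cdot\frac D{m+D}\le\frac e2\cdot\frac{Le}{m+Le}=\frac{e^2}{2e+h}.$$

Apply this successively to $r=r_0,r_1,\dots$ $\square$

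The second lemma contains everything that we use about $X$.

**Lemma 4.2.** *(i) If $d(p_0,p)\le r\le R$ and $\phi'(r)<0$, then $X'(p)$ is invertible.*

*Next, let $0\le a<b\le R$ with $\phi'(a)<0$, and let $\gamma:[a,b]\to M$ be a geodesic of speed $\kappa\le1$ with $d(p_0,\gamma(a))\le a$. Put $w(t)=(b-t)\dot\gamma(t)$, so that $\exp_{\gamma(t)}w(t)=\gamma(b)$.*

*(ii) If $w(a)=N(\gamma(a))$ and $b=a+n(a)$, then for every $t\in[a,b]$ with $\phi'(t)<0$,*

$$|w(t)-N(\gamma(t))|\le\kappa^2\,[t+n(t)-b]\le t+n(t)-b.$$

*(iii) If $X(\gamma(b))=0$, then*

$$|w(a)-N(\gamma(a))|\le b-a-n(a)+\frac{\phi(b)}{|\phi'(a)|}.$$

*Proof.* Let $T\le R$, and let $c:[0,T]\to M$ be a curve in $\mathcal G_2(p_0,R)$ with speed at most $1$. Set

$$F(t)=X'(p_0)^{-1}P_tX(c(t)),\qquad A(t)=X'(p_0)^{-1}P_tX'(c(t))P_t^{-1}.$$

For $t>0$ the restriction $c|_{[0,t]}$ lies in $\mathcal G_2(p_0,t)$, so (3) gives $\|A(t)-A(s)\|\le\ell(t)\int_s^t|\dot c|$ for $s\le t$. Thus $A$ is Lipschitz, and $\|A'(t)\|\le\ell(t)|\dot c(t)|$ almost everywhere. As $A(0)=I$, we get $\|A(t)-I\|\le1+\phi'(t)$, and hence

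$$|A(t)y|\ge-\phi'(t)\,|y|\qquad\text{for all } y\in T_{p_0}M.\tag{15}$$

For $r>0$, (i) follows by taking for $c$ a minimizing geodesic from $p_0$ to $p$ parametrized on $[0,r]$. For $r=0$ it is (2).

Now let $c$ consist of a minimizing geodesic from $p_0$ to $\gamma(a)$, parametrized on $[0,a]$, followed by $\gamma$. If $a=0$, take $c=\gamma$, which is admissible because it is initially minimizing. On $[a,b]$ the vector $u=P_t\dot\gamma(t)$ is constant with $|u|=\kappa$, and $F'=Au$ by (1). Consider

$$G(t)=F(t)+(b-t)A(t)u,\qquad\psi(t)=\phi(t)+(b-t)\phi'(t).$$

Both are Lipschitz, and almost everywhere

$$G'(t)=(b-t)A'(t)u,\qquad\psi'(t)=(b-t)\ell(t)\ge0.$$

So $|G'|\le\kappa^2\psi'$, and

$$|G(t)-G(a)|\le\kappa^2[\psi(t)-\psi(a)]\le\psi(t)-\psi(a),\qquad t\in[a,b].\tag{16}$$

Wherever $\phi'(t)<0$, the vector $N(\gamma(t))$ is defined and $G(t)=A(t)P_t[w(t)-N(\gamma(t))]$. By (15) and the definition of $n$, at such $t$,

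$$|G(t)|\ge|\phi'(t)|\,|w(t)-N(\gamma(t))|,\qquad\psi(t)=|\phi'(t)|\,[t+n(t)-b].\tag{17}$$

In case (ii) we have $G(a)=0$ and $\psi(a)=0$, so (16) and (17) give the claim. In case (iii) we have $G(b)=0$ and $\psi(b)=\phi(b)$. Then (16) gives $|G(a)|\le\phi(b)-\psi(a)$, and we conclude by (17) at $t=a$. $\square$

**Remark 4.1.** For $t=b$, inequality (16) is the known comparison of linearization errors [2, Lemma 4], and (ii) is [2, Lemma 5(iii)]; compare [12] and [1, §4.3]. Part (iii) is the usual estimate near a zero; see [6, Proposition 9] and the proof of [1, Lemma 4.4]. What shortens the uniqueness proof is (ii) for $a<t<b$. At these times, [1, Lemma 4.3] records only the consequence $|N(\gamma(t))|\le n(t)$.

#### 4.1.2 Proof of (i)–(iii), except uniqueness

We show by induction that $p_k$ is defined and that

$$d(p_0,p_k)\le r_k,\qquad\kappa_k:=\frac{|N(p_k)|}{r_{k+1}-r_k}\le1.\tag{18}$$

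Since $r_k<r^*$, the first inequality makes $X'(p_k)$ invertible by Lemma 4.2(i), so the second is meaningful. Both hold for $k=0$, because $r_1=\beta$. If they hold for $k$, then the geodesic

$$\gamma_k(t)=\exp_{p_k}\!\Big[\frac{t-r_k}{r_{k+1}-r_k}\,N(p_k)\Big],\qquad t\in[r_k,r_{k+1}],$$

runs from $p_k$ to $p_{k+1}$ with speed $\kappa_k\le1$. Hence $d(p_0,p_{k+1})\le r_{k+1}$. Lemma 4.2(ii) at $t=r_{k+1}$ gives $|N(p_{k+1})|\le\kappa_k^2\,n(r_{k+1})$, that is,

$$\kappa_{k+1}\le\kappa_k^2.\tag{19}$$

This completes the induction and proves (ii) and (8).

The geodesics $\gamma_k$ join into a $1$-Lipschitz curve $\Gamma:[0,r^*)\to M$ with $\Gamma(r_k)=p_k$. By completeness, $\Gamma$ extends continuously to $r^*$; put $p^*=\Gamma(r^*)$. Its speed on $[r_k,r^*)$ is at most $\kappa_k$, so

$$d(p_k,p^*)\le\kappa_k\,(r^*-r_k).\tag{20}$$

This gives (9), and in particular $d(p_0,p^*)\le r^*$. Letting $k\to\infty$ in $|X(p_k)|\le\|X'(p_k)\|(r_{k+1}-r_k)$ shows that $X(p^*)=0$. If $\phi'(r^*)<0$, then $X'(p^*)$ is invertible by Lemma 4.2(i).

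### 4.2 Uniqueness

Let $z\in\overline B(p_0,R)$ be a singularity, and let $\delta=d(p_0,z)$, which is positive because $\beta>0$. Apply Lemma 4.2(iii) to a minimizing geodesic from $p_0$ to $z$ parametrized on $[0,\delta]$:

$$\delta-\beta\le|w(0)-N(p_0)|\le\delta-\beta+\phi(\delta).\tag{21}$$

Thus $\phi(\delta)\ge0$, which means $\delta\le r^*$. The compact set

$$S=\{t\in[0,r^*]:\ d(\Gamma(t),z)\le r^*-t\}$$

therefore contains $0$. Let $s=\max S$. If $s=r^*$, then $z=p^*$, as required.

Suppose that $s<r^*$. Put $p=\Gamma(s)$ and choose $k$ with $r_k\le s<r_{k+1}$. We have $d(p_0,p)\le s$, and $d(p,z)=r^*-s$ by continuity and the maximality of $s$. Choose $v\in T_pM$ with $\exp_pv=z$ and $|v|=r^*-s$. Let $w=(r_{k+1}-s)\dot\gamma_k(s)$ be the remainder of the current step, so that $\exp_pw=p_{k+1}$ and $|w|\le r_{k+1}-s$.

Apply Lemma 4.2(iii) to $t\mapsto\exp_p[(t-s)v/|v|]$ on $[s,r^*]$, and Lemma 4.2(ii) to $\gamma_k$ at time $s$:

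$$|v-N(p)|\le r^*-s-n(s),\qquad|N(p)-w|\le s+n(s)-r_{k+1}.$$

Adding these gives $|v-w|\le r^*-r_{k+1}$. Consequently

$$|w|+|v-w|\le r^*-s=|v|.$$

So equality holds in the triangle inequality of the Euclidean space $T_pM$, and $w=\theta v$ for some $\theta\in[0,1]$. The points $p_{k+1}=\exp_p(\theta v)$ and $z=\exp_pv$ thus lie on one geodesic, and

$$d(p_{k+1},z)\le(1-\theta)|v|=|v-w|\le r^*-r_{k+1}.$$

Hence $r_{k+1}\in S$, which contradicts $r_{k+1}>s$. This completes the proof of (i).

### 4.3 Estimates

#### 4.3.1 Proof of (iv)

Inequality (10) is (19). Iterating it gives $\kappa_k\le\kappa_{k_0}^{2^{k-k_0}}$, and (11) follows from (20).

#### 4.3.2 Proof of (v)

From (12) and (7),

$$\sqrt{1-2\lambda}=\frac m{r^*L+m}\in[0,1),\qquad q=\frac{r^*}{r^*+h}.$$

This gives the stated ranges of $\lambda$ and $q$. By (14) we always have $e_k\le2^{-k}r^*$, which settles the case $q=1$. If $q<1$, then $h>0$ and (14) yields

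$$1+\frac h{e_{k+1}}\ge\Big(1+\frac h{e_k}\Big)^2.$$

Since $1+h/e_0=1/q$, it follows that $1+h/e_k\ge q^{-2^k}$. Using $hq=r^*(1-q)$, we obtain

$$e_k\le\frac{h\,q^{2^k}}{1-q^{2^k}}=r^*\,\frac{1-q}{1-q^{2^k}}\,q^{2^k-1}.$$

This is (13), and Theorem 3.1 is proved. $\square$

**Remark 4.2.** For quadratic $\phi$, the squaring step is the classical identity behind the closed formula for $r_k$; see [7] and [6, §4.1]. Bounding the scalar error through the convexity of $\phi'$ is also standard; see [5], [2, Proposition 3] and the proof of [1, Lemma 4.6].

## 5 Special cases

### 5.1 Kantorovich's theorem

Assume (2), and suppose that $\|P_1X'(\gamma(1))P_1^{-1}-X'(\gamma(0))\|\le K\int_0^1|\dot\gamma|$ for every geodesic $\gamma:[0,1]\to\overline B(p_0,R)$. Treating the two pieces of a curve in $\mathcal G_2(p_0,R)$ separately gives (3) with the constant function $\ell\equiv L=K\|X'(p_0)^{-1}\|$. If $0<2\beta L\le1$, then $\phi(r)=\beta-r+Lr^2/2$ has the roots

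$$r^\pm=\frac{1\pm\sqrt{1-2\beta L}}L.$$

When $R=r^-$ or $r^-<R<r^+$, Theorem 3.1 applies with $r^*=r^-$ and $\lambda=\beta L$. Thus §4 also proves the Riemannian Kantorovich theorem of [4], in the form [1, Theorem 5.1]. For the verification of (3) in the self-concordant and analytic settings, see [1, §§5.2–5.3].

### 5.2 Degenerate majorants

The conventions $\beta>0$ and $\ell>0$ play no role in Lemma 4.2. Elsewhere, the positivity of $\ell$ serves only to ensure that $\int_r^{r^*}\ell>0$ for $r<r^*$. So, under (2), (3) and (5), just two situations remain.

If $\beta=0$, then $r^*=0$, the point $p_0$ is a singularity, and $\phi<0$ on $(0,R]$. By (21) there is no other singularity in $\overline B(p_0,R)$.

If $\beta>0$ and $\ell$ vanishes on $[0,r^*)$, then $r_1=r^*=\beta$ and $\phi'(r^*)=-1$. Lemma 4.2(i)–(ii) show that $X'(p_1)$ is invertible and $N(p_1)=0$. Any singularity $z\in\overline B(p_0,R)$ satisfies $d(p_0,z)\le r^*$ by (21). Lemma 4.2(iii), applied to a minimizing geodesic from $p_0$ to $z$ parametrized on $[0,r^*]$, then gives $w(0)=N(p_0)$, so $z=p_1$.

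In both situations the sequences become stationary and assertions (i)–(iii) hold, while the quotients in (iv) are no longer defined.

## References

[1] Alvarez F., Bolte J., Munier J., *A unifying local convergence result for Newton's method in Riemannian manifolds*, Found. Comput. Math. **8** (2008), pp. 197–226. Statement numbers refer to the report version, INRIA Rapport de recherche 5381.

[2] Bittencourt T., Ferreira O.P., *Robust Kantorovich's theorem on Newton's method under majorant condition in Riemannian manifolds*, arXiv:1505.05573 (2015).

[3] do Carmo M., "Riemannian Geometry", Birkhäuser, Boston, 1992.

[4] Ferreira O.P., Svaiter B.F., *Kantorovich's theorem on Newton's method in Riemannian manifolds*, J. Complexity **18** (2002), pp. 304–329.

[5] Ferreira O.P., Svaiter B.F., *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. **42** (2009), pp. 213–229.

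[6] Ferreira O.P., Svaiter B.F., *Kantorovich's theorem on Newton's method*, arXiv:1209.5704 (2012).

[7] Gragg W.B., Tapia R.A., *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. **11** (1974), pp. 10–13.

[8] Kantorovich L.V., Akilov G.P., "Functional Analysis in Normed Spaces", Pergamon, Oxford, 1964.

[9] Li C., Wang J.H., *Newton's method for sections on Riemannian manifolds: generalized covariant α-theory*, J. Complexity **24** (2008), pp. 423–451.

[10] Nesterov Y., Nemirovskii A., "Interior-Point Polynomial Algorithms in Convex Programming", SIAM, Philadelphia, 1994.

[11] Smale S., *Newton's method estimates from data at one point*, in "The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics", Springer, 1986.

[12] Wang X., *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. **68** (1999), pp. 169–186.

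[13] Zabrejko P.P., Nguen D.F., *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. **9** (1987), pp. 671–684.
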